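# On Leader-Follower Spectrum Pricing in Large Oligopolies with Slack Capacity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Lui and Chiu model the limited capacity of spectrum sellers by strict constraints (type-I) or by a QoS penalty (type-II). In a type-I duopoly they find a gap between static and leader-follower prices. We ask whether this gap survives when $N$ sellers with symmetric linear demand announce their prices one at a time. Without capacity limits the relative gap is $O(1/N)$. We show that a single strict constraint, slack at the static equilibrium, can keep it open.

Fix the demand parameters. Let the last mover's capacity be $\kappa>1$ times its static sales, and let every other capacity be the same or unlimited. In every pure subgame perfect equilibrium, the ratio of the average price to the static price tends to $2\kappa-1$ if $\kappa<\kappa^*$, and to $1$ if $\kappa>\kappa^*$. Here $\kappa^*=1/\cos\varphi\approx1.486$, where $e^\varphi(1+\sin\varphi)=4$. We also find the limiting price profile, and extend the lower bound to unequal capacities when the smallest moves last or the capacities are i.i.d.

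In the type-II model the gap is $O(1/N)$, even if the relative penalty weight tends to zero, as long as it does so more slowly than $(\log N/N)^2$. This result assumes that the finite capacities are bounded multiples of static sales, and that either a positive fraction of sellers is unlimited or substitution stays imperfect in the limit. The two capacity models can therefore agree in the static game and differ by 97% in the leader-follower game.

## 1. Introduction

In a cognitive radio network, licensed primary users (PUs) lease idle spectrum to secondary users and compete in prices [2, 3]. Each PU has only so much spectrum to spare. Xu, Lui and Chiu [1] describe this limit in two ways. In their type-I model, sales are capped. In their type-II model, a PU pays a logarithmic penalty for the delay that leasing causes to its own traffic. They solve the static game of both models for any number of PUs.

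They treat leader-follower pricing only for two PUs with type-I constraints. They find that prices are higher when the PU that is short of spectrum moves second. When the capacities exceed the unconstrained sales, their analysis disregards them. One might expect the order of moves to stop mattering in a large market, since each PU has little influence on the others. The limit theorems for sequential quantity competition point the same way [9, 11, 12].

We study $N$ PUs with symmetric demand who announce prices in turn, and ask three questions: a) does the leader-follower gap vanish as $N$ grows? b) can a capacity that is slack in the static game be ignored? c) are the two capacity models interchangeable when the QoS weight is small? In general, the answer to each is no.

The reason is an amplification along the order of moves. A PU that has sold out reacts more strongly to its rivals' prices, so its response has a kink. Its predecessor prefers to step across the kink, which creates a tiny jump in the outcome. A jump of height $J$ is worth a price distortion of order $\sqrt J$ to the PU before that, and this distortion enlarges the jump by order $\sqrt J/N$. Thus $\sqrt J$ grows by order $1/N$ per stage, and is of order one after $N$ stages.

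The results are as follows.

- In the type-I model with arbitrary slack capacities, the gap persists if the smallest capacity is below an explicit threshold that depends on its position. A version holds for i.i.d. capacities (Theorem 1).
- When all finite capacities are equal, the threshold is sharp. We find the limiting average price on both sides of it (Theorem 2) and the limiting profile of prices and revenues (Theorem 3).
- In the type-II model, under the conditions in the abstract, the equilibrium is unique and the gap is $O(1/N)$ (Theorem 4).

Section 2 sets up the model. Sections 3 and 4 treat the two types of constraint, and Section 5 evaluates the limit formulas. Section 6 discusses earlier work and Section 7 concludes. The longer proofs are in the Appendix.

## 2. System Model

### 2.1 Spectrum Market

We use the demand system of [1] with symmetric parameters:
$$p_i=\alpha-\beta q_i-\mu\sum_{j\ne i}q_j,\qquad \alpha>0,\quad\beta>\mu>0 .$$
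Throughout, $N\ge6$. Put $\lambda=\mu/(\beta+(N-1)\mu)$, so that $N\lambda<1$. Measure prices in units of $A=\alpha(1-N\lambda)$ and spectrum in units of $A/(\beta-\mu)$. The demands become
$$q_i=U-p_i,\qquad U=1+\lambda\sum_{j=1}^Np_j. \tag{1}$$
We call $U$ the *price index*. As in [1], formula (1) is used at all price vectors, and unserved demand is not reallocated.

A *large market* is a sequence of markets with $N\to\infty$ and $N\lambda\to\rho\in(0,1]$. When a PU raises its price, $\rho$ is the limiting fraction of its lost demand that goes to other PUs. Fixed $\alpha,\beta,\mu$ give $\rho=1$.

### 2.2 Primary Users and Capacity Constraints

PU $i$ has a commonly known capacity $k_i\in(0,\infty]$ and chooses a price $p_i>0$.

- **Type-I.** Its payoff is the revenue $\pi_i=p_i\min\{q_i,k_i\}$.
- **Type-II.** Up to a constant, its payoff is $p_iq_i+\theta\log(k_i-q_i)$ if $q_i<k_i$, and $-\infty$ otherwise. Here $\theta>0$ is the QoS weight in the above units. A PU with $k_i=\infty$ pays no penalty.

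### 2.3 Static and Leader-Follower Games

With unlimited capacities, the static Nash equilibrium (NE) is
$$p^*=\frac1{2-\lambda-N\lambda},\qquad q^*=(1-\lambda)p^*,\qquad U^*=(2-\lambda)p^*,\qquad \pi^*=p^*q^*.$$
A capacity is *slack* if $k_i>q^*$. If all capacities are slack, this is also the NE of the type-I game, which is unique by [1, Theorem 2]. By (1), the average price $\bar p$ in a large market satisfies
$$U/U^*\to\kappa\quad\Longleftrightarrow\quad \bar p/p^*\to1+2(\kappa-1)/\rho. \tag{2}$$

In the *leader-follower game*, PUs $1,\dots,N$ move in this order and observe all earlier prices. An SPE is a subgame perfect equilibrium in pure strategies, which may depend on the whole history.

**Lemma 1.** *The type-I leader-follower game has an SPE. On the path of every SPE, all demands are positive.*

**Proof:** See the Appendix. ∎

## 3. Leader-Follower Game with Type-I Capacity Constraints

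Fix an SPE. A *stage-$i$ history* is a list $(p_1,\dots,p_i)$. Its *outcome* is the index $U$ reached when the remaining PUs follow the SPE. Write $z_i=1+\lambda\sum_{j\le i}p_j$.

### 3.1 Game with Unlimited Capacities

Define
$$m_N=1,\qquad h_i=\lambda m_i,\qquad m_{i-1}=m_i\frac{2-h_i}{2-2h_i},\qquad u_i=m_iz_i .$$
We call $u_i$ the *forecast*. As shown below, it is the outcome when capacities are unlimited.

The recursion reads $1/h_{i-1}=1/h_i-1/(2-h_i)$. The decrement is at most $2/3$ while $h_i\le1/2$, and $1/h_N>N\ge6$. Induction gives
$$\lambda=h_N<\dots<h_0\le3\lambda,\qquad 1/m_i=1-\lambda(N-i)/2+O(1/N). \tag{3}$$
Put $g(x)=1-\rho(1-x)/2$. In a large market, uniformly in $i\le j$,
$$\frac1{m_i}=g(i/N)+o(1),\qquad \sum_{t=i+1}^j\frac{h_t}2=\log\frac{g(j/N)}{g(i/N)}+o(1). \tag{4}$$

When discussing PU $i$, we write $u=u_{i-1}$, $h=h_i$ and $p^\circ=u/(2-h)$. A price $p$ produces the forecast $u_i=v(p)$, where
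$$v(p)=u+h(p-p^\circ),\qquad p\,(v(p)-p)=(1-h)\big[(p^\circ)^2-(p-p^\circ)^2\big]. \tag{5}$$
If this forecast comes true, the PU earns $R(p)=p\min\{v(p)-p,k_i\}$. The function $R$ is concave. Its unique maximizer is $p^\circ+(u-C_i)_+/(2-h)$, and this price produces the forecast $G_i(u)$, where
$$C_i=k_i\frac{2-h_i}{1-h_i},\qquad G_i(u)=u+\frac{h_i}{2-h_i}(u-C_i)_+ . \tag{6}$$

With unlimited capacities, $G_i(u)=u$. Backward induction then gives a unique SPE, with $U=u_0=U^*+O(1/N)$ and $p_i=u_0/(2-h_i)=p^*+O(1/N)$.

### 3.2 Forbidden Intervals

With finite capacities, the outcome can be discontinuous in the history. We do not compute it. We track an interval of values that it cannot take.

**Definition 1.** Property $E_i(V,T)$ holds if every stage-$i$ history with outcome $U<T$ satisfies $U=u_i\le V$.

The property is preserved when $V$ is raised or $T$ is lowered. It implies that every outcome is at least $\min\{u_i,T\}$, and that a forecast above $V$ leads to an outcome of at least $T$.

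**Lemma 2.** *Assume $E_i(V,T)$. If a stage-$(i-1)$ history has outcome $U<T$, then PU $i$ plays the maximizer of $R$, and $U=G_i(u_{i-1})\le V$. In particular, if $C_i\ge\min\{V,T\}$, then $E_{i-1}(V,T)$ holds.*

**Proof:** Let $p$ be the price played. Then $U=v(p)\le V$, and the revenue is $R(p)$. A nearby price $p'$ has $v(p')<T$, so its outcome is at least $v(p')$ and it earns at least $R(p')$. Hence $p$ is a local maximizer of $R$, and therefore the global one. Finally, $G_i(u)\le C_i$ forces $G_i(u)=u$. ∎

Put $\Gamma_i=\min_{j>i}C_j$, with $\Gamma_N=\infty$. Since $u_N=U$, Lemma 2 and induction give
$$E_i(\infty,\Gamma_i)\quad\text{for all }i. \tag{7}$$

The next lemma opens a small forbidden interval. Put $\eta=\lambda^3/40$ and $r=1+\eta$.

**Lemma 3.** *If $\Gamma_i<\infty$ and $C_i\ge\Gamma_i$, then $E_{i-1}(T/r,T)$ holds for some $T\in[\Gamma_i,r\Gamma_i]$.*

**Proof:** See the Appendix. ∎

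Earlier PUs widen this interval. For $0\le y\le1$, let $D(y)=1-y+\sqrt{1-y^2}$.

**Lemma 4.** *Assume $E_i(V,T)$, with $0<V<T<\infty$ and $V\le C_i$. Then $E_{i-1}(V',T)$ holds for*
$$V'=V-\tfrac12h_iT\,D(V/T).$$

**Proof:** Take a stage-$(i-1)$ history with outcome $U<T$. By Lemma 2, $U=u\le V$, and PU $i$ charges $p^\circ$ and earns $(1-h)(p^\circ)^2\le p^\circ k_i$. Suppose that $u>V'$. Put $J=T-V$ and $\delta=(V-u)/h$.

The positive root of $t^2=J(V/2+t)$ is $TD(V/T)/2$. Since $\delta$ is nonnegative and below this root, $\delta^2<J(V/2+\delta)$. The price $\hat p=p^\circ+\delta$ satisfies $v(\hat p)=V$ and
$$\hat p=\frac{V+2(1-h)\delta}{2-h}\ge(1-h)(V/2+\delta).$$
By (5),
$$\hat p\,(T-\hat p)=(1-h)\big[(p^\circ)^2-\delta^2\big]+\hat pJ>(1-h)(p^\circ)^2 .$$
A price $p$ slightly above $\hat p$ has forecast above $V$, and hence outcome at least $T$. Both $p(T-p)$ and $pk_i$ exceed the equilibrium revenue, so $p$ is a profitable deviation. This contradiction gives $u\le V'$. ∎

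Lemma 4 is an Euler step for $y'=-D(y)$. This equation has more than one solution starting at $y=1$. The interval from Lemma 3 is wide enough to select the solution that leaves $1$ immediately. To state this, let $\Phi(y)=\int_y^1dw/D(w)$. Differentiation verifies that
$$\Phi(\cos\varphi)=\tfrac12\big(\varphi+\log(1+\sin\varphi)\big),\qquad 0\le\varphi\le\pi/2. \tag{8}$$

**Lemma 5.** *In a large market, let $y_j=1/r$ and $y_{i-1}=y_i-h_iD(y_i)/2$ for $i\le j$. For large $N$ all $y_i$ are positive, and uniformly in $0\le i\le j\le N$,*
$$\Phi(y_i)=\log\frac{g(j/N)}{g(i/N)}+o(1).$$

**Proof:** See the Appendix. ∎

### 3.3 Persistence of the Gap

For $0\le x\le s\le1$, define $\varphi_s(x)\in[0,\pi/2)$, $Y_s(x)$ and $\kappa^*(s)$ by
$$e^{\varphi_s(x)}\big(1+\sin\varphi_s(x)\big)=\Big(\frac{g(s)}{g(x)}\Big)^2,\qquad Y_s(x)=\cos\varphi_s(x),\qquad\kappa^*(s)=\frac1{Y_s(0)}. \tag{9}$$
Thus $\Phi(Y_s(x))=\log(g(s)/g(x))$. Set $Y_s(x)=1$ for $x>s$. The threshold $\kappa^*(s)$ is continuous and increasing in $s$, and it exceeds $1$ when $s>0$.

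**Theorem 1.** *Consider a large type-I market and a fixed $\kappa>1$.*

*(a) Suppose that the smallest capacity is $\kappa q^*$ and is held by a PU $\ell$ with $\ell/N\to s$. If $\kappa<\kappa^*(s)$, then for large $N$ every SPE has $U\ge\kappa U^*$.*

*(b) Suppose that the ratios $k_i/q^*$ are i.i.d., with a fixed distribution whose essential infimum is $\kappa$. If $\kappa<\kappa^*(1)$, then with probability tending to one every SPE has $U\ge\kappa U^*$.*

**Proof:** In both cases, $h_j\ge\lambda$ gives $C_j\ge\kappa U^*$ for all $j$.

(a) We have $C_\ell=\kappa U^*+O(1/N)$. By (3), $C_i\ge C_\ell\ge\Gamma_{\ell-1}$ for $i<\ell$. Lemma 3 gives $E_{\ell-2}(T/r,T)$, where $T\ge\kappa U^*$, $T/U^*\to\kappa$ and $T/r\le\Gamma_{\ell-1}$. Lemma 4 therefore applies at every earlier stage. With Lemma 5 it gives, uniformly for $i\le\ell-2$,
$$E_i(V_i,T),\qquad V_i/T=Y_s(i/N)+o(1). \tag{10}$$
Now $u_0/T\to1/\kappa>Y_s(0)$. Hence $u_0>V_0$ for large $N$, and so $U\ge T$.

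(b) Choose $s<1$ with $\kappa<\kappa^*(s)$, and choose $s'\in(0,s)$. Put $\ell=\lfloor sN\rfloor$. Then $\Gamma_{\ell-1}/U^*\to\kappa$ in probability.

Consider the event that the smallest capacity among the PUs $i\ge s'N$ is held by some PU $i\ge\ell$. By exchangeability, it has probability at least $(1-s)/(1-s')-o(1)$. On this event, the argument of (a) gives (10) down to stage $\lceil s'N\rceil$.

Since $Y_s(s')<1$, the value $V_i$ at that stage is below $\kappa U^*$, except on an event of probability $o(1)$. It is then below every $C_j$, so Lemma 4 continues to apply down to stage $0$. As in (a), $U\ge T\ge\kappa U^*$. Letting $s'\uparrow s$ completes the proof. ∎

### 3.4 Sharp Threshold

A *two-level market* is a large market in which each capacity is either $k=\kappa q^*$ or unlimited, for a fixed $\kappa>1$. We let $\ell$ be the last PU with capacity $k$, and assume that $\ell/N\to s>0$. This covers both a single limited PU and $N$ identical limited PUs.

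Two further estimates are needed. The first bounds the outcome, and the second bounds how quickly the forecast can climb.

**Lemma 6.** *In a two-level type-I market, every SPE has $U\le2k+O(1/N)$.*

**Lemma 7.** *In a two-level type-I market, take a sequence of SPEs with $U/(2k)\to1$. On the equilibrium path put $y_i=\min\{1,u_i/(2k)\}$. Then, uniformly in $i$,*
$$p_i\le k\Big(1+\sqrt{1-y_{i-1}^2}\Big)+o(1),\qquad y_i\ge Y_s(i/N)-o(1).$$

**Proof:** See the Appendix for both lemmas. ∎

**Theorem 2.** *In a two-level type-I market, the following hold for every sequence of SPEs.*

*(a) If $\kappa<\kappa^*(s)$, then $U=\kappa U^*+O(1/N)$ and*
$$\bar p/p^*\to1+2(\kappa-1)/\rho .$$

*(b) If $\kappa>\kappa^*(s)$, then for large $N$ the equilibrium prices are exactly those of the game with unlimited capacities. In particular, $\bar p/p^*\to1$.*

**Proof:** Part (a) follows from Theorem 1(a), Lemma 6 and (2), since $2k\le\kappa U^*$.

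For (b), suppose that $U\ge\Gamma_0$ along a subsequence. Since $\Gamma_0\ge2k$, Lemma 6 gives $U/(2k)\to1$. Lemma 7 at $i=0$ then gives $1/\kappa\ge Y_s(0)$, a contradiction. So $U<\Gamma_0$ for large $N$. By (7), every forecast on the path equals $U$. By (5), every PU charges $p^\circ$. ∎

Below the threshold, adding capacity therefore *raises* the limiting price. Once the threshold is passed, the whole increase disappears.

### 3.5 Prices and Revenues by Position

**Theorem 3.** *In the setting of Theorem 2(a), there is a unique $x_0\in(0,s)$ with*
$$g(x_0)\big(1-Y_s(x_0)\big)=g(0)(1-1/\kappa).$$
*Put $\psi(x)=\varphi_s(x)$ for $x_0<x<s$, and $\psi(x)=0$ otherwise. For every sequence of SPEs,*
$$\frac1N\sum_i\Big|\frac{p_i}{p^*}-\kappa\big(1+\sin\psi(i/N)\big)\Big|\to0,\qquad \frac1N\sum_i\Big|\frac{\pi_i}{\pi^*}-\kappa^2\cos^2\psi(i/N)\Big|\to0 .$$
*Moreover, $\kappa^2\cos^2\psi(x)>1$ for all $x$.*

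**Proof:** See the Appendix. ∎

The PUs before position $x_0N$ take the high index as given. Those between $x_0N$ and $sN$ sustain it by charging more than they would if it were guaranteed. Both groups earn more in the limit than at the static NE.

## 4. Leader-Follower Game with Type-II Capacity Constraints

The QoS penalty rounds off the kink in (6). We show that very little rounding is needed to stop the amplification. Let $n$ be the number of finite capacities. In this section we consider a large market in which the finite capacities are bounded by a constant and
$$\limsup\lambda n<1,\qquad\theta\le1,\qquad\theta N^2/\log^2N\to\infty. \tag{11}$$
The first condition holds if $\rho<1$, or if a positive fraction of the PUs is unlimited. Put $c=(1-\limsup\lambda n)/4$.

Write $\omega=\omega(h)=(2-h)/(1-h)$. For $k_i<\infty$, let $Q_i(U,h)$ be the solution $q<k_i$ of $\omega q+\theta/(k_i-q)=U$:
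$$Q_i(U,h)=\frac{U+\omega k_i-\sqrt{(U-\omega k_i)^2+4\omega\theta}}{2\omega}. \tag{12}$$
For $k_i=\infty$, let $Q_i=U/\omega$. In both cases $0<\partial_UQ_i\le1/\omega$ and
$$\partial_hQ_i=-\omega'(h)\,Q_i\,\partial_UQ_i. \tag{13}$$
Starting from $Z_N(U)=U$, define
$$H_i(U)=\frac\lambda{Z_i'(U)},\qquad Z_{i-1}(U)=Z_i(U)-\lambda\big[U-Q_i(U,H_i(U))\big]. \tag{14}$$

**Lemma 8.** *For large $N$, all the functions $Z_i$ are well defined and smooth on $\mathbb R$, and $Z_i'\ge c$.*

**Proof:** See the Appendix. ∎

**Theorem 4.** *Consider a large type-II market that has bounded finite capacities and satisfies (11). For large $N$, the leader-follower game has a unique SPE and the static game has a unique NE. Each PU's prices in the two equilibria differ by $O(1/N)$.*

*If also $\theta\to0$ and all $k_i\ge\kappa q^*$ for a fixed $\kappa>1$, then all these prices are $p^*+o(1)$.*

**Proof:** We show by backward induction that a stage-$i$ history has outcome $Z_i^{-1}(z_i)$. This is clear for $i=N$. If it holds at stage $i$, then PU $i$ in effect chooses $U$, with price $p=(Z_i(U)-z_{i-1})/\lambda$ and demand $q=U-p$.

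By Lemma 8, $0<H_i\le\lambda/c<1$, so $q$ decreases in $U$. Where $q<k_i$, the derivative of the payoff in $U$ is
$$\frac{1-H_i}{H_i}\Big[\omega(H_i)\,q+\frac\theta{k_i-q}-U\Big].$$
This has the sign of $q-Q_i(U,H_i)=(z_{i-1}-Z_{i-1}(U))/\lambda$. Since $Z_{i-1}$ is an increasing bijection, the unique global maximizer is $U=Z_{i-1}^{-1}(z_{i-1})$. It is positive because $Z_{i-1}(0)\le0$. Hence the price $U-Q_i$ is positive too, which completes the induction.

The SPE index solves $Z_0(U)=1$. It is bounded, since $Z_0(0)=O(1)$ and $Z_0'\ge c$.

In the static game each payoff is strictly concave in the PU's own price, and the first-order condition is $q_i=Q_i(U,\lambda)$. So the NE index solves
$$F(U):=U-\lambda\sum_i\big[U-Q_i(U,\lambda)\big]=1.$$
We have $F(0)\le0$ and $F'\ge1-\lambda n-\lambda(N-n)/2-o(1)\ge c$. There is thus exactly one NE. By (13), $Q_i(U,H_i)-Q_i(U,\lambda)=O(1/N)$ on bounded sets. Hence the two indices differ by $O(1/N)$, and so do the prices.

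Finally, if $k_i\ge\kappa q^*$, then $Q_i(U^*,\lambda)=q^*+O(\theta)$. So $F(U^*)=1+O(\theta)$, and the static prices are $p^*+O(\theta)$. ∎

## 5. Numerical Evaluation

The numbers in this section evaluate the limit formulas; they are not simulations of finite markets. For $s=1$, equations (9) and (2) give the following.

| $\rho$ | Threshold $\kappa^*(1)$ | Limit of $\bar p/p^*$ as $\kappa\uparrow\kappa^*(1)$ |
|---|---|---|
| 0.50 | 1.050 | 1.20 |
| 0.75 | 1.159 | 1.43 |
| 0.90 | 1.306 | 1.68 |
| 1.00 | 1.486 | 1.97 |

As an example, fix $\alpha,\beta,\mu$ and limit only the last PU, giving it 25% spare capacity. This PU never leaves demand unserved, so the absence of a rationing rule plays no role.

With a type-I constraint, the average price tends to $1.5$ times the static price, and $x_0\approx0.197$. The first fifth of the PUs charge $1.25p^*$ and earn about $1.56\pi^*$. The price then jumps to about $1.94p^*$, with revenue about $1.08\pi^*$, and declines to $1.25p^*$ along the rest of the order.

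With a type-II constraint and $\theta=1/N$, the static prices are asymptotically the same as under type-I. Yet by Theorem 4, every leader-follower price is $p^*+o(1)$.

## 6. Related Work

Niyato and Hossain [2] applied differentiated price competition to spectrum leasing, and Jia and Zhang [3] studied a duopoly with capacities. Our models and our starting observation come from [1]. Price leadership between two capacity-limited sellers is also studied by Deneckere and Kovenock [5], Furth and Kovenock [6], and Porteus, Shin and Tunca [7]. Cai, Agarwal and Wierman [8] examine the nonsmoothness caused by followers' capacities in a leader-follower quantity market. We know of no earlier large-market analysis of sequential pricing with capacities.

For long hierarchies of quantity setters, Robson [9] proves convergence to the competitive outcome, and Anderson and Engers [10] compare the hierarchy with simultaneous play. Hinnosaar [11] shows that small perturbations of demand can greatly change a leader's quantity, although the aggregate limit stays competitive under his regularity assumptions. Badev, Pavlov and Zlatanov [12] give convergence rates for linear demand with linear or quadratic costs. Theorem 4 is a convergence result of this kind for prices. Theorems 1–3 show that one slack constraint can destroy convergence, and in two-level markets they identify the limit that replaces it.

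Several ideas used here have precedents. Small contributors can be pivotal for a public good with an exogenous threshold [13], and perfect observation can keep small agents from being negligible [14]. In our game the payoffs are continuous and the threshold is created by backward induction. Discontinuous equilibrium policies also arise for hyperbolic consumers with borrowing constraints [15]. Recursion (14) follows the inverted best-response method of Hinnosaar [16]. Lemma 8 uses the shrinking complex domains familiar from the Cauchy–Kowalewski theorem [17].

## 7. Conclusion

With symmetric linear demand, the leader-follower gap of [1] can survive in an arbitrarily large market. One strict capacity that is slack in the static game can nearly double the average price, in every pure SPE and without repeated play. A QoS penalty satisfying the conditions of Theorem 4 removes the effect, even when it is too small to matter in the static game.

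For unequal finite capacities we have only a lower bound. We have not treated the boundary case $\kappa=\kappa^*(s)$, smaller QoS weights, asymmetric demand, or demand that is truncated at zero or reallocated after rationing.

## APPENDIX

**Lemma 1 (existence).**

**Proof:** A finite-horizon game of perfect information with compact action sets and continuous payoffs has a pure SPE [4]. Apply this with prices in $[0,M]$, where $M\ge1/(1-N\lambda)$. Extend the strategies to all histories as follows. Whenever a PU names a price $p$ above the current cap, make $p$ the new cap and continue with an SPE of the remaining capped game.

After such a move, $U\le1+N\lambda p\le p$, so the mover earns at most zero. Any price in $(0,1)$ earns a positive revenue, because $U\ge1$. The extended profile is therefore an SPE, and it never uses the price zero. The same observation shows that revenues, and hence demands, are positive on the path of any SPE. ∎

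**Lemma 3 (opening an interval).**

**Proof:** We show by backward induction that at each stage $i$ with $\Gamma_i<\infty$, one of the following holds:

- (A) $E_i(T/r,T)$ for some $T\in[\Gamma_i,r\Gamma_i]$;
- (B) $C_{i+1}<\Gamma_{i+1}$ and $E_{i+1}(\infty,rC_{i+1})$.

This suffices, because $C_i\ge\Gamma_i$ rules out (B) at stage $i-1$ and gives $\Gamma_{i-1}=\Gamma_i$.

If $\Gamma_i=\infty$ and $C_i<\infty$, then (B) holds at stage $i-1$ by (7).

Suppose that (A) holds at stage $i$. If $C_i\ge T/r$, Lemma 2 gives (A) at stage $i-1$. If $C_i<T/r$, then (B) holds at stage $i-1$.

Suppose that (B) holds at stage $i$, and put $C=C_{i+1}=\Gamma_i$. If $C_i<C/r$, then (7) gives (B) at stage $i-1$. It remains to prove $E_{i-1}(C/r,C)$ when $C_i\ge C/r$, since this gives (A).

Take a stage-$(i-1)$ history with outcome $U<C$, and let $p$ be the price of PU $i$. By (7) and Lemma 2, $U=v(p)=G_i(u)$. If $u\le C/r$, then $U=u$, as required.

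Otherwise $C/r<u\le U<C$. The revenue of PU $i$ is at most $\min\{(1-h)(p^\circ)^2,\,pk_i\}$. Let $p'>p$ be the price with forecast $v'=C(1+\eta/2)$. By (B) and Lemma 2, applied to PU $i+1$, the outcome after $p'$ satisfies
$$U'\ge\min\{G_{i+1}(v'),rC\}\ge v'+\lambda\eta C/4.$$
Also $0<p'-p^\circ=(v'-u)/h\le3\eta C/(2\lambda)$, and $p'\ge u/2\ge C/4$. By (5),
$$p'(U'-p')\ge(1-h)(p^\circ)^2-\frac{9\eta^2C^2}{4\lambda^2}+\frac{\lambda\eta C^2}{16}>(1-h)(p^\circ)^2,$$
since $\eta<\lambda^3/36$. The quantity $p'k_i$ also exceeds the equilibrium revenue. So $p'$ is a profitable deviation, a contradiction. ∎

**Lemma 5 (growth of the interval).**

**Proof:** Since $D$ is decreasing, each step with $y_{i-1}\ge0$ satisfies
$$\frac{h_i}2\,\frac{D(y_i)}{D(y_{i-1})}\le\Phi(y_{i-1})-\Phi(y_i)\le\frac{h_i}2. \tag{15}$$
We have $\Phi(y_j)=o(1)$. By (4), the right inequality gives the required upper bound, and in particular $\Phi(y_i)\le\log2+o(1)$. Since $\Phi(0)>\log2$ and the steps are $O(1/N)$, the sequence stays bounded away from zero.

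Put $J_i=1-y_i$. Then $J_j\ge\eta/2$ and $\sqrt{J_i}\le D(y_i)\le3\sqrt{J_i}$. Each step increases $J$ by at least $(\lambda/2)\sqrt{\eta/2}$. After $\lceil N^{3/4}\rceil$ steps, $J$ is therefore at least a constant times $N^{-7/4}$. From then on,
$$J_{i-1}/J_i=1+O(\lambda/\sqrt{J_i})=1+O(N^{-1/8}).$$
The function $J\mapsto D(1-J)$ is concave and vanishes at zero, so $D(y_{i-1})/D(y_i)\le J_{i-1}/J_i$. The left side of (15) is thus $(1-o(1))h_i/2$ at all later steps. The first $\lceil N^{3/4}\rceil$ steps contribute $o(1)$ to the sum in (4), and the lower bound follows. ∎

**Lemma 6 (upper bound on the index).**

**Proof:** Fix $\nu\in(1/\kappa,1)$. Put $i_0=N-\lceil\nu N\rceil$ and $\bar h=2\lambda/(1-\nu)$, and define
$$T_N=k\,\frac{2-\bar h}{1-\bar h},\qquad T_{i-1}=T_i\,\frac{2-\bar h}{2\sqrt{1-\bar h}} .$$
The last factor is at least $1$ and equals $1+O(N^{-2})$. Hence $T_{i_0}=2k+O(1/N)$.

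For $i\ge i_0$ we construct increasing affine functions $B_i$, with $1/B_i'\ge1-\lambda(N-i)$, that have the following property.

> $(*)$ A stage-$i$ history has outcome $U>T_i$ if and only if $B_i(z_i)>T_i$. In that case $U=B_i(z_i)$, and every PU $j>i$ has demand at least $k$.

Take $B_N(z)=z$. Assume $(*)$ at a stage $i>i_0$. In this proof, write $h=\lambda B_i'$, $v(p)=B_i(z_{i-1}+\lambda p)$ and $R(p)=p\min\{v(p)-p,k_i\}$. For large $N$ we have $h\le\bar h$.

Let $\tilde p$ solve $v(p)=(2-h)p$ if $k_i=\infty$, and $v(p)-p=k$ if $k_i=k$. Set $B_{i-1}(z_{i-1})=v(\tilde p)$. This function is affine and increasing, with slope at most $B_i'/(1-h)$. So $1/B_{i-1}'\ge1/B_i'-\lambda$, as required.

Suppose that a stage-$(i-1)$ history has outcome $U>T_i$, and let $p$ be the price of PU $i$. By $(*)$, every price $p'$ near $p$ has outcome $v(p')$. So $p$ is a local maximizer of $R$.

- If $k_i=\infty$, this gives $p=\tilde p$, with demand $U(1-h)/(2-h)\ge k$.
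- If $k_i=k$, demand above $k$ would give $R'(p)=k>0$. Demand below $k$ would give $R'(p)=U-(2-h)p<k(2-h)-(1-h)U<0$. So again $p=\tilde p$, with demand $k$.

In both cases $U=B_{i-1}(z_{i-1})$.

Conversely, suppose that $w=v(\tilde p)>T_{i-1}$. Then $\tilde p>0$, and this price has outcome $w$. It earns $w^2(1-h)/(2-h)^2>T_i^2/4$ if $k_i=\infty$, and $k(w-k)>k(T_i-k)$ if $k_i=k$. Since $T_i\ge2k$, the right sides are the largest revenues possible with an outcome of at most $T_i$. So the equilibrium outcome exceeds $T_i$, and by the preceding argument it equals $w$. This proves $(*)$ at stage $i-1$.

Now suppose that $U>T_{i_0}$ on the equilibrium path. By $(*)$ and Lemma 1, total demand is at least $\nu Nk>Nq^*$. But by (1), total demand equals $NU-(U-1)/\lambda$. This is decreasing in $U$ and equals $Nq^*$ at $U^*<T_{i_0}$, a contradiction. ∎

**Lemma 7 (speed of the forecast).**

**Proof:** Write $y=y_{i-1}$, and let PU $i$ deviate to the price $ky$. By (5), the new forecast is at least $(1-h)u\ge2(1-h)ky$. By (7) and $\Gamma_i\ge2k$, so is the outcome. The deviation therefore earns at least $(1-2h)k^2y^2$. Hence $p_i(U-p_i)\ge(1-2h)k^2y^2$, and so
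$$(p_i-U/2)^2\le k^2(1-y^2)+o(1).$$
This proves the price bound. Together with (5), it gives
$$y_i-y_{i-1}\le\frac{h_i}2\big(D(y_{i-1})+o(1)\big)\qquad\text{whenever }y_{i-1}<1 .$$

For $i\ge\ell$ we have $\Gamma_i=\infty$, so $u_i=U$ and $y_i\to1$. Fix $b<1$ and a stage $i$ with $y_i<b$. For large $N$, the sequence reaches $[b,1]$ by stage $\ell$. Until it does, each step lowers $\Phi(y)$ by at most $(1+o(1))h_t/2$, because $D$ is continuous and positive on $[0,(1+b)/2]$. By (4),
$$\Phi(y_i)\le\Phi(b)+\Phi(Y_s(i/N))+o(1).$$
This inequality is trivial when $y_i\ge b$. Letting $b\uparrow1$ proves the second bound. ∎

**Theorem 3 (prices and revenues).**

**Proof:** Put $\bar W=g\,(1-Y_s)$ on $[0,s]$. From (8) and (9), $Y_s'=\rho D(Y_s)/(2g)$. Hence
$$\bar W'=-\frac\rho2\sqrt{1-Y_s^2}<0\qquad\text{on }(0,s).$$
Since $\bar W(s)=0<g(0)(1-1/\kappa)<\bar W(0)$, the point $x_0$ exists and is unique. As $g(x_0)>g(0)$, we have $Y_s(x)\ge Y_s(x_0)>1/\kappa$ for $x\ge x_0$. This proves the last assertion of the theorem.

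By Lemma 1, the equilibrium prices lie in $(0,U)$. So every subsequence has a further subsequence along which $z_{\lfloor xN\rfloor}/(2k)$ converges uniformly to a Lipschitz function $L(x)$. It suffices to prove the theorem along such a subsequence. By (4), $u_{\lfloor xN\rfloor}/(2k)\to L(x)/g(x)$. Put $W=g-L$. Then $W(0)=g(0)(1-1/\kappa)$, and Lemma 7 gives $W\le\bar W$.

Suppose that $W(x)<\bar W(x)$ at some $x<s$. For $i/N$ near $x$, the price $k$ keeps the forecast above the value $V_i$ in (10). It thus leads to an outcome of at least $2k$ and earns at least $k^2$. So $p_i(U-p_i)\ge k^2$, which forces $p_i=k+o(1)$. Hence $L'=\rho/2=g'$ near $x$, and $W$ is locally constant there.

It follows that $W$ is constant until it meets $\bar W$ at $x_0$. It cannot drop below $\bar W$ afterwards: it would be constant from its last point of contact, while $\bar W$ strictly decreases. So $W=\bar W$ on $[x_0,s]$.

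For $i/N$ in a compact subset of $[0,x_0)$, we have shown that $p_i=k+o(1)$. For $i>\ell$, we have $p_i=U/(2-h_i)=k+o(1)$. On $(x_0,s)$, we have $L/g=Y_s$, so Lemma 7 gives
$$p_i/k\le1+\sin\varphi_s(i/N)+o(1).$$
On the same interval, $L'=g'-\bar W'=\frac\rho2(1+\sin\varphi_s)$. The average of $p_i/k$ over this range therefore converges to the average of its upper bound, so the average absolute difference tends to zero.

Since $k/p^*\to\kappa$, this proves the statement about prices. The statement about revenues follows from $\pi_i=p_i\min\{U-p_i,k_i\}$ and $U=2k+o(1)$. ∎

**Lemma 8 (regularity of the type-II recursion).**

**Proof:** By (11), we can choose $w=w_N$ with $w/\sqrt\theta\to0$ and $wN/\log N\to\infty$. Put
$$w_i=w\,\frac{N+i}{2N},\qquad\Omega_i=\{U\in\mathbb C:\ |\operatorname{Im}U|<w_i(1+|\operatorname{Re}U|)\}.$$

We first estimate $Q_j$, uniformly for $U\in\Omega_N$ and complex $|h|\le\lambda/c$. Here $\omega=2+O(1/N)$. For $k_j<\infty$, put $\zeta=(U-\omega k_j)/(2\sqrt{\omega\theta})$. The capacity $k_j$ is bounded, and both $w$ and $1/N$ are $o(\sqrt\theta)$. Therefore
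$$|\operatorname{Im}\zeta|\le o(1)\,(1+|\operatorname{Re}\zeta|).$$
It follows that $\operatorname{Re}(1+\zeta^2)\ge(1+(\operatorname{Re}\zeta)^2)/2$. So (12) extends holomorphically, and
$$\partial_UQ_j=\frac1{2\omega}\Big(1-\frac\zeta{\sqrt{1+\zeta^2}}\Big).$$
The derivative of $\zeta/\sqrt{1+\zeta^2}$ is $(1+\zeta^2)^{-3/2}$, so this function is within $o(1)$ of its value at $\operatorname{Re}\zeta$. Thus $\partial_UQ_j$ is within $o(1)$ of the real interval $[0,1/2]$. For $k_j=\infty$, it equals $1/2+o(1)$. In both cases $Q_j=O(1+|\operatorname{Re}U|)$, and (13) gives
$$|\partial_hQ_j|=O(1+|\operatorname{Re}U|). \tag{16}$$

We now show by backward induction that $Z_i$ is holomorphic on $\Omega_i$, with $\operatorname{Re}Z_i'\ge c$. This holds for $i=N$. Assume it for all $j>i$. Then $|H_j|\le\lambda/c$ on $\Omega_j$, and $Z_i$ is holomorphic on $\Omega_i$ by (14).

For $U\in\Omega_i$, the disc about $U$ of radius $(w_j-w_i)(1+|\operatorname{Re}U|)/2$ lies in $\Omega_j$. Cauchy's estimate gives
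$$|H_j'(U)|\le\frac{4\lambda N}{c\,w\,(j-i)(1+|\operatorname{Re}U|)}. \tag{17}$$
Differentiating (14) and summing,
$$Z_i'=1-\lambda\sum_{j>i}\big(1-\partial_UQ_j\big)+\lambda\sum_{j>i}\partial_hQ_j\,H_j' .$$
By (16) and (17), the last term is $O(\log N/(wN))=o(1)$. Hence
$$\operatorname{Re}Z_i'\ge1-\lambda n-\frac{\lambda(N-n)}2-o(1)\ge\frac{1-\lambda n}2-o(1)\ge c$$
for large $N$. The error terms are uniform in $i$ and $U$, so the induction closes. Each $Z_i$ is real on $\mathbb R$ by (14). ∎

## References

[1] Y. Xu, J. C. S. Lui, D.-M. Chiu. On oligopoly spectrum allocation game in cognitive radio networks with capacity constraints. arXiv:0903.3278, 2009.

[2] D. Niyato, E. Hossain. Competitive pricing for spectrum sharing in cognitive radio networks: dynamic game, inefficiency of Nash equilibrium, and collusion. *IEEE Journal on Selected Areas in Communications* 26, 2008.

[3] J. Jia, Q. Zhang. Competitions and dynamics of duopoly wireless service providers in dynamic spectrum market. *ACM MobiHoc*, 2008.

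[4] C. Harris. Existence and characterization of perfect equilibrium in games of perfect information. *Econometrica* 53, 1985.

[5] R. Deneckere, D. Kovenock. Price leadership. *Review of Economic Studies* 59, 1992.

[6] D. Furth, D. Kovenock. Price leadership in a duopoly with capacity constraints and product differentiation. *Journal of Economics* 57, 1993.

[7] E. L. Porteus, H. Shin, T. I. Tunca. Feasting on leftovers: strategic use of shortages in price competition among differentiated products. *Manufacturing & Service Operations Management* 12, 2010.

[8] D. Cai, A. Agarwal, A. Wierman. On the inefficiency of forward markets in leader-follower competition. arXiv:1606.08604, 2016.

[9] A. J. Robson. Stackelberg and Marshall. *American Economic Review* 80, 1990.

[10] S. P. Anderson, M. Engers. Stackelberg versus Cournot oligopoly equilibrium. *International Journal of Industrial Organization* 10, 1992.

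[11] T. Hinnosaar. Stackelberg independence. arXiv:1903.04060, 2019.

[12] A. Badev, M. Pavlov, B. Zlatanov. Equilibrium in the canonical Stackelberg triopoly via response functions and fixed-point theory. arXiv:2604.26487, 2026.

[13] M. Bagnoli, B. L. Lipman. Provision of public goods: fully implementing the core through private contributions. *Review of Economic Studies* 56, 1989.

[14] D. K. Levine, W. Pesendorfer. When are agents negligible? *American Economic Review* 85, 1995.

[15] C. Harris, D. Laibson. Dynamic choices of hyperbolic consumers. *Econometrica* 69, 2001.

[16] T. Hinnosaar. Optimal sequential contests. *Theoretical Economics* 19, 2024.

[17] L. Nirenberg. An abstract form of the nonlinear Cauchy–Kowalewski theorem. *Journal of Differential Geometry* 6, 1972.
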